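\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Do}[1]{\mathrm{do}(#1)}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\hP}{\widehat{\Pr}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\low}{\underline{\theta}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}\newcommand{\bt}{\mathbf{t}}

\title{Which Non-Ancestors Can Be Discarded When Bounding Single-Intervention Queries in Quasi-Markovian Causal Models?}
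\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variables that are not ancestors of a target never change the value of a causal query, but they can change its tight bounds. We study this effect in acyclic quasi-Markovian Structural Causal Models with finite-valued variables, one intervened variable, and a strictly positive input distribution. Given an ancestral set $\bA$, a polynomial-time procedure selects the other variables that must be kept. Discarding the rest preserves the tight bounds of every linear interventional query about $\bA$. We construct examples showing that, when all variables have at least three values, pruning cannot go further: every ancestral subgraph that contains $\bA$ but omits a selected variable gives a looser bound, for some input and some event about $\bA$. In one graph, a single binary non-ancestor shrinks the bounds from nearly $[0,1]$ to nearly a point. The first step of the procedure also decides whether the bounds on all queries about $\bA$ are linear in the factor of the intervened component. This yields a closed form for the benchmark family that Arroyo et al.\ (2025) solve by column generation.
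\end{abstract}

\section{Introduction}

A Structural Causal Model (SCM) explains observed, endogenous variables through mechanisms driven by unobserved, exogenous ones. Observational data often leave the effect of an intervention undetermined, and one then looks for tight bounds on it \citep{manski,balke}. In a quasi-Markovian SCM no endogenous variable has two exogenous parents. For such models, the bounds under a single intervention are given by a linear program \citep{zaffalon,si-icml}.

That program can be doubly exponential in the number of variables, and much work has gone into simplifying programs of this kind. \citet{si-jmlr} merge columns, and obtain closed forms for a class of graphs. \citet{duarte} give rules that simplify the polynomial programs of general graphs, and \citet{bellot} gives a graphical criterion for such a program to be linear. \citet{rossetto} obtain small programs from causal orders. \citet{arroyo} simplify the objective function and then apply column generation.

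The first step taken by \citet[Section 4]{arroyo} is to discard all non-ancestors of the target, on the grounds that they cannot influence the inference. This is sound for the objective function, which is where they use it. Read as a claim about the bounds, it is false, because non-ancestors appear in the constraints. We ask how far this pruning step can be extended to the whole program.

Extra variables are known to help in particular graphs. Baseline covariates narrow instrumental variable bounds \citep{cai,levis}, and secondary outcomes that satisfy an exclusion restriction narrow bounds in trials with noncompliance \citep{mealli}. \citet{maringgele} study which additional experiments narrow bounds. For identified effects without hidden variables, \citet{guo} characterize the variables that can be dropped with no loss of statistical efficiency. We know of no such characterization for tight bounds.

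We give one for the linear queries about an ancestral set (Section~\ref{sec:mark}). It holds for one intervened variable and positive inputs, and its converse assumes at least three values per variable. A needed variable may violate the exclusion restriction, and it may be tied to the query only through an arbitrarily long chain of missing edges. Section~\ref{sec:suff} proves that the remaining variables can be discarded, and derives a closed form for the benchmark of \citet{arroyo}. Section~\ref{sec:nec} contains the main construction, which gives a counterexample for every graph and every larger ancestral pruning.

\section{Background}\label{sec:back}

We write variables in capitals and sets in boldface. We write $\br{\cdot}$ for the indicator of a statement and $\oplus$ for addition modulo 2. The graph is acyclic. Each endogenous variable in $\bV$ takes finitely many values $0,1,\dots$, at least two, and has one exogenous parent, which may be private. Exogenous variables are independent roots. The children of one exogenous variable form a \emph{c-component}. From now on, ``parent'' means endogenous parent. A set is \emph{ancestral} if it contains the parents of its members.

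Let $X$ be the intervened variable and $\bC$ its c-component. The \emph{tail} $\bT$ is the set of parents of $\bC$ that lie outside $\bC$, and a value $\bt$ of the tail is a \emph{context}. A \emph{type} $u$ gives, for each $V\in\bC$, a table with one \emph{entry} (a value of $V$) per configuration of the parents of $V$. Reading the tables in topological order produces the \emph{response} $\bc_u(\bt)$, whose $X$-coordinate is denoted by $x_u(\bt)$. Reading them with $X$ forced to $x$ produces $\bc^x_u(\bt)$. The exogenous parent of $\bC$ amounts to a distribution $p$ over types, and it defines the \emph{factor}
\[
Q(\bc|\bt)=\sum_u p_u\,\br{\bc_u(\bt)=\bc}.
\]
The distribution $\Pr(\bV)$ is the product of the factors of all c-components, and if it is strictly positive it determines each of them \citep{tian}. The same holds for the subgraph induced by an ancestral set, whose factors are marginals of the original ones. An \emph{input} is a strictly positive distribution $\hP(\bV)$ generated by some SCM with the given graph. Its factor for $\bC$ is denoted by $\hQ$.

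Fix an ancestral set $\bA$ that contains $X$, for instance a target together with its ancestors. A \emph{query about $\bA$} is a linear combination
\[
\theta=\sum_{x,\mathbf{a}}\psi(x,\mathbf{a})\Pr(\mathbf{a}|\Do{x}).
\]
This covers probabilities of events under an intervention, as well as average treatment effects. Only the factor of $\bC$ changes under intervention, so
\[
\theta=\sum_u p_u\sum_{\bt}\sum_x\phi(\bt,\bc_u^x(\bt)).
\]
Here $\phi$ is computed from $\psi$ and the other factors of $\hP(\bA)$. It depends only on $\bC\cap\bA$ and the parents of this set, and it is scaled so that $\bt$ can range over all contexts.

Let $\bK\supseteq\bA$ be an ancestral set of variables that we keep. Call $p$ \emph{$\bK$-feasible} if, in every context, the response of $\bC\cap\bK$ has the distribution prescribed by $\hQ$. The tight lower bound obtained from $\hP(\bK)$ and the subgraph on $\bK$ is the minimum of $\theta$ over $\bK$-feasible $p$ \citep{zaffalon,si-icml}. The terms with $x=x_u(\bt)$ are fixed by the constraints, so this bound is
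\begin{equation}\label{eq:lp}
\low_\bK=\sum_{\bt,\bc}\hQ(\bc|\bt)\phi(\bt,\bc)
+\min_{p\ \bK\text{-feasible}}\ \sum_u p_u\sum_\bt\delta_u(\bt),
\end{equation}
where $\delta_u(\bt)=\sum_{x\neq x_u(\bt)}\phi(\bt,\bc^x_u(\bt))$. Upper bounds follow by negating $\psi$.

We always have $\low_\bK\le\low_\bV$. We call $\bK$ \emph{lossless} if equality holds for every input and every query about $\bA$.

Program \eqref{eq:lp} also makes sense for factors with zeros. As a bounded linear program, its value is continuous in $\phi$ and in the factor $\hQ$. Mixing each factor with a small amount of the uniform one therefore turns an example with zeros into an input with nearly the same bounds.

\section{Marking the Variables That Matter}\label{sec:mark}

A variable $R$ \emph{feeds} $V\in\bC$ if there is a directed path from $R$ to $V$, with at least one edge, whose nodes after $R$ all lie in $\bC$. The variable $V$ \emph{misses} $R$ if $R$ is not a parent of $V$. Define
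\begin{align*}
\bD&=\{V\in\bC\cap\bA: X\text{ feeds }V\},\\
\bN&=\{V\in\bC\cap\bA: V\text{ is not a child of }X\},\\
\bT_0&=\{R\in\bT: R\text{ feeds some member of }\bN\}.
\end{align*}
Note that $X\in\bN$. The procedure has three steps, and it runs in time polynomial in the size of the graph.

\begin{description}
\item[M1:] Call $S\in\bT_0$ a \emph{lever} if some member of $\bD$ misses $S$. Mark all levers with level $0$.
\item[M2:] For $j=1,2,\dots$, take the variables of $\bC$ that miss some variable of level $j-1$. Mark with level $j$ every unmarked tail variable that feeds one of them.
\item[M3:] Call a variable of $\bC$ \emph{needed} if it misses some marked variable. Return the set $\bK^*$ formed by $\bA$, the needed variables, and their ancestors.
\end{description}

Three examples illustrate the procedure. In each, $\bA$ consists of $Y$ and its ancestors, and the variables outside $\bC$ have private exogenous parents.

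\begin{example}\label{ex:one}
Take binary variables with edges $S\to Z\to Y\leftarrow W\leftarrow X$, a further variable $B$ with no parents, and $\bC=\{X,W,Z,B\}$. Then $S$ feeds $Z\in\bN$ and is missed by $W\in\bD$. So $S$ is a lever and $B$ is needed.

Suppose that $X=0$ always, that $S,Z,W$ are independent fair bits, and that $Y=Z\oplus W$ and $B=Z\oplus S$. If $B$ is discarded, then $Z$ may be an exogenous bit $\xi$, while $W$ under $\Do{X=1}$ may be $\xi$ or $1-\xi$. The bounds on $\Pr(Y=1|\Do{X=1})$ are $[0,1]$. If $B$ is kept, then $Y=B\oplus W\oplus S$ under the intervention, and $S$ is independent of $(B,W)$. The probability is exactly $1/2$. $\Box$
\end{example}

\begin{example}\label{ex:two}
Take the instrumental graph $S\to X\to Y$, a follow-up variable $B$ with parents $S,X,Y$, and $\bC=\{X,Y,B\}$. The instrument $S$ is the only marked variable, so $B$ is not needed. Now add a covariate $R$ with children $X$ and $Y$. It feeds $Y$, which misses $S$. Hence $R$ has level 1, and $B$ becomes needed.

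To see the effect, let $S,R$ be uniform on $\{0,1,2\}$ and let $\xi$ be an exogenous fair bit. Put $b=\br{R=2\text{ or }R=S=1}$ and generate the data by
\[
X=\xi\oplus\br{S=2}\oplus b,\qquad Y=\br{R=0}(X\oplus\xi),\qquad B=X\oplus\xi\oplus\br{S=2}.
\]
Thus $Y=\br{R=0,S=2}$ and $B=b$. Without $B$, the upper bound on $\Pr(Y=1|\Do{X=1})$ is $1/2$ in each stratum of $R$, hence $1/2$ overall.

Now keep $B$, and write $X(s,r)$ for the response of a type of positive weight. The values of $Y$ force $X(0,0)=X(1,0)$. The values of $B$ force $X(0,1)=X(0,0)$ and $X(1,1)\neq X(1,0)$. So in stratum $R=1$ every type is treated for some value of $S$, and it then has $Y=0$. The upper bound falls to at most $1/3$, although $B$ violates the exclusion restriction. $\Box$
\end{example}

\begin{example}
Start from $R_0\to X\to Y$ and let $\bC=\{X,Y,V_1,\dots,V_m\}$. Give $V_j$ the parents $R_0,\dots,R_{j-2}$ and $R_j$, where all $R_j$ are roots. Then $R_j$ has level $j$ and every $V_j$ is needed. Adding the single edge $R_0\to V_1$ makes all $2m$ non-ancestors discardable. $\Box$
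\end{example}

The procedure is exact in the following sense.

\begin{theorem}\label{thm:main}
In a quasi-Markovian graph, let $\bA\subseteq\bK$ be ancestral sets with $X\in\bA$.
\begin{enumerate}
\item[(a)] If $\bK$ contains every needed variable, then $\bK$ is lossless.
\item[(b)] Suppose that $\bK$ omits a needed variable and that all variables have at least three values. Then there are an input and an event about $\bA$ whose tight upper probability under $\Do{X=1}$ is strictly larger when computed from $\bK$ than when computed from $\bV$.
\end{enumerate}
So, with at least three values per variable, $\bK^*$ is the unique smallest lossless set.
\end{theorem}

The next two sections prove the two parts.

\section{Exploiting Shared Parents}\label{sec:suff}

Without levers nothing is needed, and the program can be solved term by term. Let $\mathbf{E}$ consist of $\bN$ and the variables of $\bC$ that feed a member of $\bN$. The response of $\mathbf{E}$ depends only on the value $\bt_0$ of $\bT_0$, and we denote it by $\be_u(\bt_0)$. Put
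\[
\mu(\bt_0,\be)=\min_{u:\ \be_u(\bt_0)=\be}\ \ \sum_{\bt\text{ extending }\bt_0}\delta_u(\bt).
\]
These coefficients do not depend on $\hQ$. We do not claim that they are always easy to compute.

\begin{lemma}\label{lem:closed}
If there is no lever, then for every ancestral $\bK\supseteq\bA$,
\begin{equation}\label{eq:closed}
\low_\bK=\sum_{\bt,\bc}\hQ(\bc|\bt)\phi(\bt,\bc)+\sum_{\bt_0,\be}\hQ(\be|\bt_0)\,\mu(\bt_0,\be).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
The inequality $\ge$ follows from \eqref{eq:lp}, since $\mathbf{E}\subseteq\bK$. For the converse, take a $\bV$-feasible distribution and modify each type $u$ as follows. As there is no lever, every $V\in\bD$ has all of $\bT_0$ as parents, so its table splits into one block per $\bt_0$. For each $\bt_0$, let $\be=\be_u(\bt_0)$, let $e_X$ be its $X$-coordinate, and let $u^*$ attain $\mu(\bt_0,\be)$. Replace the $\bt_0$-block of each $V\in\bD$ by that of $u^*$, except that children of $X$ keep their entries with $X=e_X$.

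By induction in topological order, no response changes. A child of $X$ reads an untouched entry. A member of $\bD\cap\bN$ reads the entry determined by $(\bt_0,\be)$, on which $u$ and $u^*$ agree. All other tables are untouched. So the new distribution is $\bV$-feasible.

Now force $X$ to some $x\neq e_X$, in a context extending $\bt_0$. The variables of $\bC\cap\bA$ outside $\bD\cup\{X\}$ take their values in $\be$, and those in $\bD$ read only entries of $u^*$. Hence $\bC\cap\bA$ behaves as under $u^*$, and the modified type attains $\mu(\bt_0,\be)$ for all $\bt_0$ at once.
\end{proof}

When levers exist, we join two solutions along a common marginal, a classical device \citep{vorobev}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If there is no lever, Lemma~\ref{lem:closed} applies. Otherwise some member of $\bD$ misses a lever, and therefore:
\begin{equation}\label{eq:T0}
\text{a non-lever in $\bT_0$ is a parent of all of $\bD$ and has level 1.}
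\end{equation}
Let $\bM$ be the marked set. Let $\bH$ be the set of variables in $\bC\cap\bK$ that are fed by no unmarked tail variable. Then $\bH$ contains the parents in $\bC$ of its members, and its response $\mathbf{h}_u(\mm)$ depends only on the value $\mm$ of $\bM$. By \eqref{eq:T0}, $\bN\subseteq\bH$. By M2 and the hypothesis, $\bH$ contains every needed variable. So each variable of $\bC\setminus\bH$ has all of $\bM$ as parents.

Let $p$ be $\bK$-feasible and $p^*$ be $\bV$-feasible. Draw $u$ from $p$. For each $\mm$, draw $u_\mm$ from $p^*$ conditioned on $\mathbf{h}_{u_\mm}(\mm)=\mathbf{h}_u(\mm)$. The response of $\bH$ has the same distribution under $p$ and $p^*$, so this is well defined and $u_\mm$ has distribution $p^*$.

Build a type $u'$ with the tables of $u$ on $\bH$. For $V\in\bC\setminus\bH$, take the entries with $\bM=\mm$ from $u_\mm$, with one exception. If $V$ is a child of $X$, take from $u$ those entries in which $X$ differs from its value in $\mathbf{h}_u(\mm)$.

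In a context extending $\mm$, the types $u'$ and $u_\mm$ have the same response. So the distribution of $u'$ is $\bV$-feasible. If $X$ is forced to a value other than $x_u(\bt)$, then each variable of $\bC\cap\bA$ reads an entry of $u$, because it lies in $\bH$ or is a child of $X$. Thus $\delta_{u'}=\delta_u$, and \eqref{eq:lp} gives $\low_\bV\le\low_\bK$.
\end{proof}

The experiments of \citet[Figure 3]{arroyo} use a chain $X\to W_1\to\dots\to W_n\to Y$ and a set $\mathbf{Z}$ of children of $X$, each a parent of every $W_i$. The c-components are $\{X,W_1,\dots,W_n\}$ and $\mathbf{Z}\cup\{Y\}$. Their column generation runs take over an hour in one case. This family has no lever, and it needs no solver.

\begin{corollary}
In this family, for every input, the tight lower bound on $\Pr(y|\Do{x})$ is
\[
\hP(x,y)+\hP(X\neq x)\sum_{\mathbf{z}}\hP(\mathbf{z}|x)\min_{w}\hP(y|x,\mathbf{z},W_n=w).
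\]
The tight upper bound has $\max$ in place of $\min$.
\end{corollary}

\begin{proof}
Here $\phi$ equals $\hP(\mathbf{z}|x)\hP(y|x,\mathbf{z},w_n)$ when $X=x$, and zero otherwise. So the first sum in \eqref{eq:closed} is $\hP(x,y)$. Consider a type whose own value of $X$ is not $x$, and force $X$ to $x$. Separately for each $\mathbf{z}$, we can make $W_1,\dots,W_{n-1}$ differ from their values in the response, as each then reads an unused entry. Then $W_n$ also reads an unused entry, and can take any value.
\end{proof}

\section{Exploiting Missing Edges}\label{sec:nec}

We now prove Theorem~\ref{thm:main}(b). A lever will control a fair bit, and the bounds will depend on whether this bit changes when the lever moves from 0 to 1. We hide the answer behind a chain of one-time pads whose last key is the discarded variable. We also use the idea behind the instrumental inequality \citep{pearl}: a variable that misses $R$ can follow $R$ only through its parents.

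\subsection{Choosing paths}

In this section a path runs through $\bC$, and we identify it with its nodes after the starting point.

\begin{lemma}\label{lem:start}
For every lever $S$ there are a variable $W\in\bD$ that misses $S$ and a path $\Pi_0\subseteq\bA\setminus\{W\}$ from $S$, of one of three kinds:
\begin{description}
\item[K1:] $\Pi_0=\{X\}$, and $W$ is a child of $X$;
\item[K2:] $\Pi_0$ begins at a child of $X$ and ends at a parent of $W$, and $W\in\bN$;
\item[K3:] $\Pi_0=\{Z\}$ with $Z\in\bN\setminus\{X\}$, and $W$ is a child of $X$.
\end{description}
\end{lemma}

\begin{proof}
Take a shortest path from $S$ to $\bN$. If it has several nodes, then all but the last are children of $X$, and the last lies in $\bD$ and misses $S$. This gives K2. Otherwise $S$ has a child in $\bN$. Take a path from $X$ to a member of $\bD$ that misses $S$, and let $W$ be its first node that misses $S$. If $W$ is a child of $X$, we have K1 or K3. If not, the nodes before $W$ give K2.
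\end{proof}

Take the least $m\ge1$ such that some $B\in\bC\setminus\bK$ misses a variable $R_{m-1}$ of level $m-1$, and put $V_m=B$. For $j=m-1,\dots,1$, let $\Pi_j$ be a shortest path from $R_j$ to a variable that misses some variable of level $j-1$. Call the endpoint $V_j$ and the missed variable $R_{j-1}$. Apply Lemma~\ref{lem:start} to $S=R_0$. If $m\ge2$, adjust $\Pi_1$ and $V_1$ in two situations.
\begin{itemize}
\item If $R_1\in\bT_0$, then $R_1$ is a parent of $W$ by \eqref{eq:T0}. Take $\Pi_1=\{W\}$.
\item If $R_1\notin\bT_0$ and $R_1$ feeds $W$, then $W\notin\bN$, so the kind is K1 or K3. Let $\Pi_1$ be a shortest path from $R_1$ to a variable of $\bA$ that misses $S$. Its nodes lie outside $\bN$, so they are children of $X$. Use its endpoint as $W$.
\end{itemize}

For $j\ge1$, call $\Pi_j$ \emph{short} if it equals $\{V_j\}$, and \emph{long} otherwise. By M2, a variable fed by $R_l$ has all variables of level at most $l-2$ as parents. By the choice of $m$, the variable $B$ has all those of level at most $m-2$ as parents, and $V_1,\dots,V_{m-1}\in\bK$. Any tail variable that feeds $\Pi_0$ lies in $\bT_0$, so its level is at most 1. Together with the choice of shortest paths, these facts give the following.
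\begin{description}
\item[P1:] The paths $\Pi_0,\dots,\Pi_{m-1}$ are disjoint subsets of $\bK$. Each $V_j$ misses $R_{j-1}$ and has parents $R_0,\dots,R_{j-2}$. If $\Pi_j$ is long, then $V_j$ misses $R_j$, and the first node of $\Pi_j$ has parents $R_0,\dots,R_j$.
\item[P2:] For $l>j$, the variable $R_l$ feeds no node of $\Pi_j$, except possibly when $j=0$, $l=1$ and $R_1\in\bT_0$.
\item[P3:] No $R_l$ with $l\ge2$ feeds $W$. If $R_1$ feeds $W$, then $W=V_1$. If in addition $\Pi_1$ is long, then the kind is K1 or K3 and all nodes of $\Pi_1$ are children of $X$.
\end{description}
We say that we are in the \emph{shared case} if $m\ge2$ and $R_1$ is a parent of the first node of $\Pi_0$, as in Example~\ref{ex:two}. Then $R_1\in\bT_0$ and $\Pi_1=\{W\}$.

\subsection{Hiding one bit}

For $s\in\{0,1\}$, the \emph{test context} $\bt^s$ sets $S=s$, sets $R_1=\dots=R_{m-1}=1$, and sets the rest of the tail to 0. Call a variable of $\bC$ \emph{idle} if it is not $B$ and lies on none of the paths.

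\begin{lemma}\label{lem:hide}
For each $\tau_0\in\{0,1\}$ there is a factor $\hQ$ with the following properties.
\begin{enumerate}
\item[(i)] In every context, the nodes of $\Pi_0$ share one fair bit $c$, idle variables are $0$, and $W\in\{0,1\}$. In the shared case, $W=0$ in both test contexts.
\item[(ii)] Every type of positive weight in a $\bV$-feasible distribution has $c(\bt^0)\oplus c(\bt^1)=\tau_0$. If $\Pi_1$ is long, then in each test context some choice of $R_1$ makes all of $\Pi_1\setminus\{V_1\}$ respond $0$, without changing $c$.
\item[(iii)] Some $\bK$-feasible distribution has $c=\xi_0\oplus(1-\tau_0)\br{S=1}$, where $\xi_0$ is an exogenous fair bit. This holds in all contexts, except those with $R_1=0$ in the shared case. The first node of $\Pi_0$ ignores its parents in $\bC$, the other nodes of $\Pi_0$ copy their predecessors, and idle variables have all-zero tables.
\end{enumerate}
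\end{lemma}

\begin{proof}
Treat values of $R_j$ above 2 as 2, and put
\[
h(0,\tau)=0,\qquad h(1,\tau)=\tau,\qquad h(2,\tau)=1.
\]
Let $\bL_0=\Pi_0$. For $1\le j<m$, let $\bL_j=\Pi_j\setminus\{V_j\}$ if $\Pi_j$ is long, and $\bL_j=\{V_j\}$ if it is short. Assume first that we are not in the shared case.

\emph{The factor.} In every context the nodes of $\bL_j$ share a bit $c_j$, and $c=c_0,c_1,\dots,c_{m-1}$ are independent and fair. Define
\begin{equation}\label{eq:tau}
\tau_{j+1}=\begin{cases}
h(R_j,\tau_j)&\text{if $V_{j+1}$ has a parent in $\bL_j$,}\\
c_j\oplus h(R_j,\tau_j)&\text{otherwise.}
\end{cases}
\end{equation}
Set $V_j=\tau_j$ if $\Pi_j$ is long or $j=m$, and set idle variables to 0. This gives (i).

To see that this is a factor, take independent exogenous fair bits $\xi_j$ and let $c_j=\xi_j\oplus h(R_j,\tau_j)$. In the two cases of \eqref{eq:tau}, $\tau_{j+1}$ equals $c_j\oplus\xi_j$ and $\xi_j$ respectively, so $V_{j+1}$ can compute it. The first node of $\bL_j$ is a child of $R_j$, and it can compute $\tau_j$: either $j=0$, or the node is $V_j$, or it has parents $R_0,\dots,R_{j-1}$ by P1. The other nodes of $\bL_j$ copy their predecessors.

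\emph{Property (ii).} Fix a type of positive weight in a $\bV$-feasible distribution. Its responses satisfy the identities that define $\hQ$ in every context. Hold the tail variables other than $R_0,\dots,R_{m-1}$ at 0.

By P2, $c_j$ is a function of $R_0,\dots,R_j$, and hence so is $\tau_{j+1}$. This remains true under the exception in P2. There the first node of $\Pi_0$ misses $R_1$, so it lies outside $\bD$ by \eqref{eq:T0}. It is therefore not a child of $W$, and all its parents in $\bC$ are idle.

We prove two statements by downward induction.
\begin{description}
\item[$(\alpha_j)$] For $1\le j\le m$: $\tau_j$ is a function of $R_0,\dots,R_{j-2}$ and, if $V_j$ has a parent in $\bL_{j-1}$, of $c_{j-1}$.
\item[$(\beta_j)$] For $0\le j<m$: $c_j\oplus h(R_j,\tau_j)$ does not depend on $R_j$.
\end{description}
By P1 and P2, the arguments listed in $(\alpha_j)$ determine all parents of $V_j$ other than $R_j$ and the nodes of $\bL_j$. For $j=m$ there are no such other parents, which proves $(\alpha_m)$.

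Assume $(\alpha_{j+1})$ and fix $R_0,\dots,R_{j-1}$. If $V_{j+1}$ has no parent in $\bL_j$, then $(\beta_j)$ is immediate from \eqref{eq:tau}. Otherwise $h(R_j,\tau_j)$ is a function of the bit $c_j$, and it takes both values as $R_j$ varies. That function is then a bijection of $\{0,1\}$, which gives $(\beta_j)$.

Assume $(\beta_j)$ with $j\ge1$. If $\Pi_j$ is short, then $\tau_j$ is the sum modulo 2 of the values of $V_j$ at $R_j=0$ and at $R_j=1$. If $\Pi_j$ is long, then some value of $R_j$ gives $c_j=0$. As $V_j$ misses $R_j$, it follows that $\tau_j$ is the entry of $V_j$ with $c_j=0$. In both cases the entries involved are determined by the arguments listed in $(\alpha_j)$, so $(\alpha_j)$ holds.

Now $(\beta_0)$ gives the first claim of (ii), and $(\beta_1)$ gives the second.

\emph{Property (iii).} Define $c_0$ as in the statement. For a short path let $c_j=\xi_j$. For a long path, let its first node compute $\tau_j$ by \eqref{eq:tau}, which P1 allows, and output $c_j=\xi_j\oplus\tau_j$. This bit is copied along the path, and $V_j$ outputs $c_j\oplus\xi_j=\tau_j$. The bits $c_j$ are independent and fair in each context. So $\hQ$ is reproduced on $\bC\setminus\{B\}$, which contains $\bC\cap\bK$.

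\emph{The shared case.} Merge the first two stages. Put $\bL_1=\Pi_0$, $c_1=c$ and $\tau_1=\tau_0\br{S=1}$. Use \eqref{eq:tau} for $j\ge1$, and keep the definitions for $\Pi_2,\dots,\Pi_{m-1}$ and $B$. Set $W=0$ when $R_1\neq0$. When $R_1=0$, set
\[
W=\begin{cases}\br{S=2}&\text{if $W$ has a parent in $\Pi_0$,}\\ c\oplus\br{S=2}&\text{otherwise.}\end{cases}
\]
This factor is generated as before, with $\xi_1=\xi_0\oplus\br{S=2}$. Both $V_2$ and the first node of $\Pi_0$ are children of $S$, so they can compute $\xi_1$. When $R_1=0$, the variable $W$ outputs $c\oplus\xi_0$ in the first case and $\xi_0$ in the second. For (iii), keep these mechanisms for $\Pi_0$ and $W$, except that $c$ follows the stated formula when $R_1\ne0$. Treat the later paths as in the previous paragraph.

For (ii), write $c(s,r)$ for the value of $c$ at $S=s$, $R_1=r$. The induction runs down to $(\alpha_2)$, which now has $W$ as an extra argument. So $(\beta_1)$ holds at every value of $S$ for which $W$ is 0 for all $R_1$. At such a value $s$,
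\begin{equation}\label{eq:move}
c(s,1)=c(s,0)\oplus\tau_0\br{s=1}.
\end{equation}
Suppose that $W$ has a parent in $\Pi_0$. Then \eqref{eq:move} holds for $s=0,1$. At $R_1=0$ the value $W=\br{S=2}$ is a function of the bit $c$, so $c(0,0)=c(1,0)$, and (ii) follows.

Suppose instead that $W$ has no parent in $\Pi_0$. Then its value at $R_1=0$ does not depend on $S$, and it equals both $c(0,0)$ and $c(1,0)$. This value is 0 for half of the weight. By \eqref{eq:move}, those types have $(c(0,1),c(1,1))=(0,\tau_0)$. Both bits are fair, so all remaining types have $(1,1-\tau_0)$, and (ii) follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use the factor of Lemma~\ref{lem:hide}, and let the variables outside $\bC$ be independent and uniform. Our event requires the tail parents of $\bC\cap\bA$ to agree with a test context, together with a condition given below. The \emph{score} of a type is the number of test contexts in which the condition holds under $\Do{X=1}$. The probability of the event is a positive constant times the expected score.

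\emph{Kinds K1 and K2.} Take $\tau_0=1$. The condition is that $W=2$ and that all parents of $W$ in $\bC\setminus\{X\}$ are 0. Since $W$ misses $S$, this concerns a single entry of its table.

In a $\bV$-feasible distribution, every type of positive weight reads this entry in some response. Indeed, by (ii) one test context gives $c=1$, as required in K1, and the other gives $c=0$, as required in K2. By P3, the remaining parents of $W$ in $\bC$ are idle, unless $\Pi_1$ is long and ends at $W$. In that situation $W$ misses $R_1$, and (ii) lets us choose $R_1$ so that these parents are 0. By (i), the entry is not 2, so the score is 0.

In the distribution of (iii), take the types with $\xi_0=0$ in K1, or with $\xi_0=1$ in K2. No response of these types reads the entry. (In the shared case the entry has $R_1=1$.) Set it to 2. In K2, also set to 0 the entries with $X=1$ of the first node of $\Pi_0$. If $\Pi_1$ is long and ends at $W$, do the same for the nodes of $\Pi_1\setminus\{W\}$. In both situations these types always respond $X=0$. So no response changes, and these types now have positive score.

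\emph{Kind K3.} Here $X$ is idle. By P2 and (i), the parents of $Z$ in $\bC$ respond 0 in both test contexts. For if $W=V_1$ is such a parent, then $Z\in\bD$ and $R_1\in\bT_0$, so we are in the shared case by \eqref{eq:T0}. The condition requires all parents of $Z$ and of $W$ in $\bC\setminus\{X,Z,W\}$ to be 0. In the distribution of (iii) we ensure this by setting to 0 the unused entries with $X=1$ of those parents that are not idle, as P3 allows. The rest of the condition depends on one edge.

If $Z$ is a parent of $W$, take $\tau_0=0$ and require $W=S$. Suppose a type of positive weight in a $\bV$-feasible distribution has score 2. Then $Z$ reads the same entries as in its responses, so by (ii) it has the same value in both test contexts. So does $W$, a contradiction. In the distribution of (iii), let $W=Z\oplus\xi_0$ when $X=1$. Every type then has score 2.

If $Z$ is not a parent of $W$, take $\tau_0=1$ and require $(W,Z)=(0,0)$ or $(W,S)=(1,0)$. A score of 2 forces $W$ to read the same entry in both test contexts, so $W=Z=0$ in both. Then $Z$ reads the same entries as in its responses. For a $\bV$-feasible distribution this contradicts (ii). In the distribution of (iii), let $W=\xi_0$ when $X=1$. The expected score is then $3/2$.

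In every case, some $\bK$-feasible distribution has a larger expected score than all $\bV$-feasible ones. By continuity (Section~\ref{sec:back}), the gap persists for a strictly positive input.
\end{proof}

In some graphs the event can be replaced by a single outcome. Suppose that $\bA$ consists of a variable $Y\notin\bC$ and its ancestors, and that all these ancestors are parents of $Y$. Let $Y=y$ have probability $2/3$ on the event and $1/3$ off it. Then the gap appears in $\Pr(y|\Do{X=1})$ itself.

\subsection{Bonus: When bounds are linear}

The construction also shows that the hypothesis of Lemma~\ref{lem:closed} cannot be weakened, even for binary variables.

\begin{theorem}
Fix a quasi-Markovian graph, an ancestral set $\bA$ containing $X$, and any cardinalities of at least two. The bound $\low_\bA$ is a linear function of $\hQ$, for every query about $\bA$ and every choice of the other factors, if and only if there is no lever.
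\end{theorem}

\begin{proof}
Lemma~\ref{lem:closed} gives one direction. If there is a lever, take the subgraph on $\bA$ and add to $\bC$ a binary variable $B$ with no parents. Apply the proof of Theorem~\ref{thm:main}(b) with $\bK=\bA$. Here $m=1$ and only the second case of \eqref{eq:tau} occurs, so the third value of $S$ is not used. Also $W$ is idle, so its value 1 can play the role of 2. We obtain an input and a query with $\low_\bV>\low_\bA(\hQ)$.

The value of $B$ is determined by the type, so the program for $\bV$ splits according to it. Thus $\low_\bV=\sum_b\hP(b)\,\low_\bA(\hQ_b)$, where $\hQ_b$ is the factor conditioned on $B=b$. Since $\hQ=\sum_b\hP(b)\hQ_b$, the bound $\low_\bA$ is not linear.
\end{proof}

\section{Conclusion}

We have determined how far non-ancestors can be pruned when bounding the linear queries about an ancestral set, for one intervention in a quasi-Markovian SCM with a positive input. Without levers, all of them can go, and the bounds are linear in the factor of the intervened component. With levers, and at least three values per variable, one must keep exactly the variables of that component that miss a marked variable, together with their ancestors.

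Three questions remain open. For one fixed probability $\Pr(y|\Do{x})$ our criterion is sufficient, but a smaller set may suffice when $Y$ has few parents. For all-binary models it is also sufficient, but our general converse uses third values. Finally, the criterion has yet to be extended to several intervened variables and to graphs that are not quasi-Markovian.

\end{document}
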